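# A CONVERSE TO THE ERGODIC THEOREMS FOR PROX-PENALIZATION AND SPLITTING METHODS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Prox-penalization methods solve the variational inequality
$$Ax+N_C(x)\ni 0,$$
where $A$ is maximal monotone on a Hilbert space $\mathcal H$ and $C\ne\mathcal H$ is the set of minimizers of a lower-semicontinuous convex function $\Psi$. They use nonsummable step sizes $\lambda_n$ and penalization parameters $\beta_n$. Their ergodic convergence theory rests on a summability condition of Attouch and Czarnecki and on the maximality of $A+N_C$. We prove converses for both hypotheses.

Let $\{\beta_n\}$ be nondecreasing, and suppose that $\mathcal H$ is finite dimensional, or $C$ is affine, or $\Psi$ is locally comparable to a function of the distance to $C$. Allow $A$ to involve additional unconstrained variables. Then the diagonal method converges in average on every solvable problem satisfying the maximality assumptions if, and only if, a local form of the Attouch-Czarnecki condition holds. For the splitting and forward-backward methods, the exact criterion is this condition together with $\sum\lambda_n^2<\infty$. If the local condition fails and $\mathcal H$ is separable, the averages are unbounded for a generic member of a family of affine problems, although its solution is unique.

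We also show that Passty's theorem is false in $\mathbb R^3$ without maximality of the sum, for every sequence of step sizes in $\ell^2\setminus\ell^1$.

*Key words and phrases.* Monotone inclusions; exterior penalization; splitting methods; ergodic convergence; nested convex sets.

## INTRODUCTION

In a real Hilbert space $\mathcal H$, consider the variational inequality
$$Ax+N_C(x)\ni0. \tag{1}$$
Here $A$ is maximal monotone, and $C$ is the set of minimizers of a proper lower-semicontinuous convex function $\Psi$ with $\min\Psi=0$. Fix positive sequences $\{\lambda_n\}$ and $\{\beta_n\}$ with $\sum\lambda_n=+\infty$. Three algorithms are proposed in [4, Attouch, Czarnecki and Peypouquet]:
$$x_n=\big(I+\lambda_n(A+\beta_n\partial\Psi)\big)^{-1}x_{n-1}, \tag{2}$$
$$x_n=(I+\lambda_n\beta_n\partial\Psi)^{-1}(I+\lambda_nA)^{-1}x_{n-1}, \tag{3}$$
$$x_n=(I+\lambda_nA)^{-1}\big(x_{n-1}-\lambda_n\beta_n\nabla\Psi(x_{n-1})\big). \tag{4}$$
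Whenever we use (4), we assume that $\nabla\Psi$ is $\ell$-Lipschitz and $\lambda_n\beta_n\le1/\ell$. Set
$$z_n=\frac1{\tau_n}\sum_{k=1}^n\lambda_kx_k,\qquad \tau_n=\sum_{k=1}^n\lambda_k .$$

For (2) and (3), it is proved in [4] that $\{z_n\}$ converges weakly to a solution of (1). The hypotheses are that a solution exists, that $A+N_C$ is maximal monotone, that $\sum\lambda_n^2<+\infty$ in the case of (3), and that
$$\sum_{n}\lambda_n\beta_n\Big[\Psi^*\Big(\frac p{\beta_n}\Big)-\sigma_C\Big(\frac p{\beta_n}\Big)\Big]<+\infty\quad\text{for every } p\in R(N_C). \tag{AC}$$
Here $\Psi^*$ is the Fenchel conjugate and $\sigma_C$ the support function. Algorithm (4) is analyzed in [5].

We ask whether these hypotheses are required by the algorithms or only by the proofs. Two situations illustrate the question.

**1. Sums of two operators.** When $\Psi$ is the indicator function of $C$, (3) is an instance of
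$$x_n=(I+\lambda_nA_2)^{-1}(I+\lambda_nA_1)^{-1}x_{n-1}. \tag{5}$$
By [13, Passty], the averages converge weakly to a zero of $A_1+A_2$ if there is one, if $\{\lambda_n\}\in\ell^2\setminus\ell^1$, and if the sum is maximal. For the Douglas-Rachford method, maximality of the sum was shown to be superfluous in [19, Svaiter]. One may hope that the same holds for (5). □

**2. Linear constraints.** Let $\Psi(x)=\frac12\|Bx\|^2$, with $B$ bounded and linear. If the range of $B$ is not closed, (AC) fails for every choice of parameters. This happens in domain decomposition, when the jump of an $H^1$ function across an interface is penalized in $L^2$; see [2, Attouch, Cabot, Frankel and Peypouquet]. One may hope to compensate by letting $\beta_n$ grow fast enough. □

For general monotone operators, both hopes turn out to be unfounded.

Condition (AC) comes from the continuous-time analysis in [3, Attouch and Czarnecki]. With its variants, it has become the usual hypothesis for diagonal penalization. See [14, Peypouquet], [10, Boţ and Csetnek], [1, Attouch, Cabot and Czarnecki] and, for recent inertial and accelerated schemes, [8, 9, 15]. It can be avoided for particular problems, for instance under compactness assumptions; see [11, Cabot]. Finite-horizon obstructions for first-order bilevel methods are given in [20, Zhang, Chen, Xu and Zhang]. We know of no published converse to the ergodic theorems of [4].

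If $p\in N_C(u)$, the $n$-th term of (AC) equals $\lambda_n\sup_x\{\langle p,x-u\rangle-\beta_n\Psi(x)\}$. The exact criterion uses the local version
$$e_n(u,p)=\sup_{\|x-u\|\le1}\{\langle p,x-u\rangle-\beta_n\Psi(x)\},$$
and reads
$$(\mathbf L)\quad\begin{cases}(L_1)& \sum_n\lambda_ne_n(u,p)<+\infty\ \text{ for all } u\in C \text{ and } p\in N_C(u);\\[2pt] (L_2)&\text{for algorithms (3) and (4) only, }\ \sum_n\lambda_n^2<+\infty.\end{cases}$$

We call an algorithm, with $\Psi$, $\lambda_n$ and $\beta_n$ fixed, *universally convergent* if its averages converge weakly to a solution on every solvable problem that satisfies the maximality assumptions of [4]. The operator may involve additional variables on which the constraint does not act. Section 1.2 gives the precise definition. Our results are of three types.

- **A.** Hypothesis $(\mathbf L)$ implies universal convergence (Theorem 2.2). This is a short adaptation of the argument in [4].
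- **B.** Let $C\neq\mathcal H$ and let $\{\beta_n\}$ be nondecreasing. Suppose that $\dim\mathcal H<\infty$, or $C$ is affine, or $\Psi$ is locally comparable to a function of $\operatorname{dist}(\cdot,C)$. Then universal convergence implies $(\mathbf L)$ (Theorem 3.5). If $(L_1)$ fails and $\mathcal H$ is separable, divergence is generic in a family of affine problems (Theorem 3.4). Some restriction on $\Psi$ is needed: in every infinite dimensional space, the converse fails for algorithm (2) with suitable $\Psi$ and parameters (Proposition 3.6).
- **C.** Take the quadratic penalization of a plane in $\mathbb R^3$. For any parameters satisfying $(\mathbf L)$, the averages can have a circle of cluster points when $A+N_C$ has a zero but is not maximal. The same holds for (5), for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$ (Theorem 5.1).

The idea behind **B** is as follows. A multiplier $p$ pushes the iterates out of $C$, and the series in $(L_1)$ measures the work that it can do. A skew coupling stores this work in an unconstrained variable. The difficulty is that the maximizers defining $e_n$ may trace a path of infinite length, which the iterates need not follow. We replace it by a path of finite length along which the work is still infinite. These results concern the whole class of monotone operators. We do not claim that $(\mathbf L)$ is necessary for subdifferentials alone.

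Section 1 contains the definitions and a basic inequality. Sections 2 and 3 prove **A** and **B**. Section 4 applies them to concrete penalizations and compares $(L_1)$ with (AC). Section 5 proves **C**.

## 1. PRELIMINARIES

**1.1. Some known facts.** We use two theorems of Rockafellar.

- The sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other [16].
- Let $U,V$ be nonempty closed convex subsets of Hilbert spaces, and let $F:U\times V\to\mathbb R$ be continuous and convex-concave. Then the *saddle operator*
$$(x,s)\in U\times V\mapsto\partial\big(F(\cdot,s)+\delta_U\big)(x)\times\partial\big(-F(x,\cdot)+\delta_V\big)(s)$$
is maximal monotone [17]. Here $\delta_U$ is the indicator function of $U$.

We also use the Opial-Passty lemma [4, Lemma 1.1]. Suppose that $\lim\|x_n-u\|$ exists for each $u$ in a nonempty set $\mathcal S$, and that all weak cluster points of $\{z_n\}$ lie in $\mathcal S$. Then $\{z_n\}$ converges weakly to a point of $\mathcal S$.

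**Lemma 1.1.** *Let $d_n,b_n,\eta_n\ge0$ satisfy $\sum\eta_n<+\infty$ and*
$$d_n+b_n\le d_{n-1}+\eta_n(1+d_{n-1}+d_n).$$
*Then $\{d_n\}$ converges and $\sum b_n<+\infty$.*

*Proof.* We have $(1-\eta_n)(1+d_n)\le(1+\eta_n)(1+d_{n-1})$, so $\{d_n\}$ is bounded. The last term in the hypothesis is therefore summable, and both claims follow. ■

**1.2. Standing assumptions.** Throughout, $\emptyset\ne C\ne\mathcal H$ and $\sum\lambda_n=+\infty$. Projecting an exterior point onto $C$ shows that $C$ has a nonzero normal vector.

Let $\mathcal K$ be another Hilbert space, whose elements we call *free variables*. We regard $\mathcal H$ and $\mathcal K$ as orthogonal subspaces of $\mathcal H\times\mathcal K$ and put $\Psi(x,s)=\Psi(x)$. The constraint set becomes $C\times\mathcal K$. Its normal cone at $(x,s)$ is $N_C(x)\subset\mathcal H$, and we still denote it by $N_C$. These changes do not affect $(\mathbf L)$.

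A maximal monotone operator $A$ on $\mathcal H\times\mathcal K$ is *admissible* if $A+N_C$ is maximal monotone and $\mathcal S=(A+N_C)^{-1}0$ is nonempty. For algorithm (2) we also require each $A+\beta_n\partial\Psi$ to be maximal monotone.

**Definition.** An algorithm is *universally convergent* if $\{z_n\}$ converges weakly to a point of $\mathcal S$ for every $\mathcal K$, every admissible $A$ and every $x_0$.

Without free variables, the constraint may leave no room for divergence. For example, take $\mathcal H=\mathbb R$, $\Psi(x)=x^2/2$ and $v\in A0$. Algorithm (2) gives
$$|x_n|\le\frac{|x_{n-1}|+\lambda_n|v|}{1+\lambda_n\beta_n},$$
so $x_n\to0$ whenever $\beta_n\to+\infty$. When $C$ is an infinite dimensional affine subspace, the free variables are already present in $\mathcal H$ (Section 4.3).

We say that $\Psi$ is *regular* if at least one of the following holds:

- $(R_1)$ $\mathcal H$ is finite dimensional.
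- $(R_2)$ $C$ is an affine subspace.
- $(R_3)$ For each $u\in C$ there are $c\in(0,1]$ and a nondecreasing $\theta:[0,\infty)\to[0,\infty]$ such that
$$\theta\big(c\operatorname{dist}(x,C)\big)\le\Psi(x)\le\theta\big(\operatorname{dist}(x,C)\big)\quad\text{whenever }\|x-u\|\le1 .$$

Under $(R_1)$ or $(R_2)$, nothing more is asked of $\Psi$. All the examples of [4, Section 4] are regular.

**1.3. A common inequality.** Each algorithm evaluates $A$ at one point $y_n$, producing $a_n\in Ay_n$. Let $h_n$ be the output of the penalization step. The recursions are
$$\begin{aligned}
\text{for (2):}\quad& y_n=h_n=x_n,&& x_{n-1}-\lambda_na_n-x_n\in\lambda_n\beta_n\partial\Psi(x_n);\\
\text{for (3):}\quad& y_n=x_{n-1}-\lambda_na_n,&& x_n=h_n=(I+\lambda_n\beta_n\partial\Psi)^{-1}y_n;\\
\text{for (4):}\quad& h_n=x_{n-1}-\lambda_n\beta_n\nabla\Psi(x_{n-1}),&& x_n=y_n=h_n-\lambda_na_n .
\end{aligned}$$
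In each case $x_{n-1}\mapsto x_n$ is nonexpansive, and
$$P_{\mathcal K}x_n=P_{\mathcal K}y_n=P_{\mathcal K}(x_{n-1}-\lambda_na_n). \tag{6}$$
Put $\rho_n=\|x_n-x_{n-1}\|^2$ for (2). For (3) and (4), put $\rho_n=\max\{\lambda_n^2\|a_n\|^2,\|y_n-h_n\|^2\}$.

**Lemma 1.2.** *Suppose one of these recursions holds, with an arbitrary vector $a_n$. Then, for every $\zeta\in\operatorname{dom}\Psi$,*
$$\|x_n-\zeta\|^2+\rho_n\le\|x_{n-1}-\zeta\|^2-2\lambda_n\langle a_n,y_n-\zeta\rangle+2\lambda_n\beta_n\big(\Psi(\zeta)-\Psi(h_n)\big). \tag{7}$$

*Proof.* We use the identity
$$\|x'-\zeta\|^2+\|x'-x\|^2=\|x-\zeta\|^2-2\langle x-x',x'-\zeta\rangle .$$
For (2), apply it to $(x,x')=(x_{n-1},x_n)$ and use the subdifferential inequality. For (3), do the same with $(x_{n-1},y_n)$ and $(y_n,x_n)$, and add.

For (4), write $t=\lambda_n\beta_n$ and $g=\nabla\Psi(x_{n-1})$. Convexity and the descent inequality $\Psi(h_n)\le\Psi(x_{n-1})-\frac t2\|g\|^2$ give
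$$\begin{aligned}\|h_n-\zeta\|^2&\le\|x_{n-1}-\zeta\|^2+2t\big(\Psi(\zeta)-\Psi(x_{n-1})\big)+t^2\|g\|^2\\&\le\|x_{n-1}-\zeta\|^2+2t\big(\Psi(\zeta)-\Psi(h_n)\big).\end{aligned}$$
Now apply the identity to $(h_n,x_n)$. ■

## 2. SUFFICIENCY OF THE LOCAL CONDITION

Let $A$ be admissible. For $u\in C\times\mathcal K$ and $p\in N_C(u)$, set
$$g_n(u,p)=\big[\langle p,h_n-u\rangle-\beta_n\Psi(h_n)\big]_+ .$$

**Lemma 2.1.** *If $v\in Au$ and $p\in N_C(u)$, then*
$$\|x_n-u\|^2\le\|x_{n-1}-u\|^2+2\lambda_n\langle v+p,u-x_n\rangle+2\lambda_ng_n(u,p)+\kappa\lambda_n^2, \tag{8}$$
*with $\kappa$ independent of $n$. For algorithm (2), one may take $\kappa=0$ and add $\|x_n-x_{n-1}\|^2$ on the left.*

*Consequently, if $(L_2)$ holds and $\sum\lambda_ng_n(u,p)<+\infty$ for all $u\in C\times\mathcal K$ and $p\in N_C(u)$, then $\{z_n\}$ converges weakly to a point of $\mathcal S$.*

*Proof.* By monotonicity, and since $x_n\in\{y_n,h_n\}$,
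$$\begin{aligned}-\langle a_n,y_n-u\rangle&\le\langle v+p,u-y_n\rangle+\langle p,y_n-u\rangle\\&\le\langle v+p,u-x_n\rangle+\langle p,h_n-u\rangle+(\|v+p\|+\|p\|)\|y_n-h_n\| .\end{aligned}$$
Insert this in (7) with $\zeta=u$. For (2), the last term vanishes. For (3) and (4), its product with $2\lambda_n$ is at most $\rho_n+\lambda_n^2(\|v+p\|+\|p\|)^2$. This proves (8).

Under the summability assumptions, taking $v+p=0$ shows that $\lim\|x_n-u\|$ exists for each $u\in\mathcal S$. For general $(u,v,p)$, sum (8) and divide by $2\tau_n$. Every weak cluster point $z$ of $\{z_n\}$ then satisfies $\langle v+p,u-z\rangle\ge0$. Maximality of $A+N_C$ gives $z\in\mathcal S$, and the Opial-Passty lemma applies. ■

**Theorem 2.2** (Type **A**). *Under $(\mathbf L)$, each of the algorithms (2), (3) and (4) is universally convergent.*

*Proof.* The function $x\mapsto\langle p,x-u\rangle-\beta_n\Psi(x)$ is concave and vanishes at $u$. It is therefore at most $e_n(u,p)\max\{1,\|x-u\|\}$. Also, $\|h_n-u\|\le\max\{\|x_{n-1}-u\|,\|x_n-u\|\}$. Hence
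$$g_n(u,p)\le e_n(u,p)\big(1+\|x_{n-1}-u\|^2+\|x_n-u\|^2\big).$$
Apply this at a solution, with $v+p=0$. Inequality (8) and Lemma 1.1 show that $\{x_n\}$ is bounded. The same estimate now gives $\sum\lambda_ng_n(u,p)<+\infty$ for all $(u,p)$, and Lemma 2.1 concludes. ■

## 3. NECESSITY OF THE LOCAL CONDITION

A *witness* consists of $u\in C$, $p\in N_C(u)$ and a sequence $\{\xi_n\}$ in $\mathcal H$ such that, with $w_n=\langle p,\xi_n-u\rangle$,
$$\sum_n\|\xi_{n+1}-\xi_n\|<+\infty,\qquad \beta_n\Psi(\xi_n)\le w_n,\qquad\sum_n\lambda_nw_n=+\infty, \tag{9}$$
and $\{w_n\}$ is nonincreasing. We first construct witnesses and then turn them into divergent problems.

**3.1. Central points of nested convex sets.** The recursion on hyperplanes below is borrowed from the chasing algorithm of [7, Bansal, Böhm, Eliáš, Koumoutsos and Umboh]. We need the selected points to be central as well as to form a short path.

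**Lemma 3.1.** *For each $d$ there is a constant $\Gamma_d$ with the following property. Let $D_1\supset D_2\supset\cdots$ be a finite or infinite sequence of nonempty compact convex sets in a $d$-dimensional Euclidean space. Then there are points $\xi_n\in D_n$ such that*

i) $\sum_n\|\xi_{n+1}-\xi_n\|\le\Gamma_d\operatorname{diam}D_1$;

ii) $f(\xi_n)\ge3^{-d}\max_{D_n}f$ *for every affine function $f$ that is nonnegative on $D_n$.*

*Proof.* We argue by induction on $d$, the case $d=0$ being trivial. We divide the indices into consecutive phases.

Suppose that phase $i$ starts at the index $a$, and let $\delta_i=\operatorname{diam}D_a$. If $\delta_i=0$, select the only point of $D_a$ from then on. Otherwise choose $x,x'\in D_a$ at distance $\delta_i$, and put
$$\nu_i=\frac{x-x'}{\delta_i},\qquad t(y)=\Big\langle\nu_i,\,y-\frac{x+x'}2\Big\rangle .$$
Then $t(D_a)=[-\delta_i/2,\delta_i/2]$. Phase $i$ consists of all $n\ge a$ for which $t(D_n)\supset[-\delta_i/4,\delta_i/4]$. For these $n$, select $\xi_n$ by applying the induction hypothesis to the nested slices $D_n\cap\{t=0\}$.

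To prove ii), let $y$ maximize $f$ on $D_n$, and suppose by symmetry that $t(y)\ge0$. Take $y'\in D_n$ with $t(y')=-\delta_i/4$. The slice contains $\alpha y+(1-\alpha)y'$ for some $\alpha\in[1/3,1]$. So the maximum of $f$ on the slice is at least $f(y)/3$, and ii) follows by induction.

To prove i), note that phase $i$ and the jump to the next phase contribute at most $(\Gamma_{d-1}+1)\delta_i$ to the length. After phase $i$, all sets have width at most $3\delta_i/4$ in the direction $\nu_i$. Thus
$$\delta_j|\langle\nu_i,\nu_j\rangle|\le\tfrac34\delta_i\qquad\text{for } j>i .$$
If moreover $\delta_j\ge\frac78\delta_i$, then $|\langle\nu_i,\nu_j\rangle|\le\frac67$, and so $\|\nu_i-\nu_j\|>\frac12$. By comparison of volumes, at most $5^d$ unit vectors can be pairwise separated in this way. Since $\{\delta_i\}$ is nonincreasing, it follows that $\delta_{i+5^d}\le\frac78\delta_i$. Hence $\sum_i\delta_i\le8\cdot5^d\delta_1$, and we may take $\Gamma_d=8\cdot5^d(\Gamma_{d-1}+1)$. ■

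**3.2. Existence of witnesses.**

**Proposition 3.2.** *Let $\Psi$ be regular and $\{\beta_n\}$ nondecreasing. If $(L_1)$ fails, there is a witness.*

*Proof.* We first show that it is enough to achieve (9). Under (9), $\xi_n$ converges to some $\xi$, and $w_n$ to some $w\ge0$.

If $w>0$, lower-semicontinuity and the monotonicity of $\{\beta_n\}$ give $\beta_n\Psi(\xi)\le w$ for every $n$. The constant sequence $\xi$ is then a witness. If $w=0$, let $j(n)$ be the first index $j\ge n$ at which $\sup_{j\ge n}w_j$ is attained. Then $j(n)$ is nondecreasing, and $\{\xi_{j(n)}\}$ is a witness.

Now suppose that $\sum\lambda_ne_n(u,p)=+\infty$, and translate so that $u=0$. Define
$$D_n=\{x:\|x\|\le1,\ \beta_n\Psi(x)\le\langle p,x\rangle\},\qquad m_n=\max_{x\in D_n}\langle p,x\rangle .$$
The sets $D_n$ are nested, convex and weakly compact, and they contain $0$. The sequence $\{m_n\}$ is nonincreasing and $m_n\ge e_n(0,p)$. Hence $\sum\lambda_nm_n=+\infty$.

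*Case $(R_1)$.* The function $\langle p,\cdot\rangle$ is nonnegative on $D_n$. Lemma 3.1 gives a sequence $\xi_n\in D_n$ of finite length with $\langle p,\xi_n\rangle\ge3^{-d}m_n$, so (9) holds.

*Case $(R_2)$.* Here $C$ is a subspace, with normal cone $C^\perp$. The function $\Psi$ is invariant under translations by $C$. Indeed, for $c\in C$,
$$\Psi(x+c)\le\liminf_{t\downarrow0}\Psi\big((1-t)x+t(c/t)\big)\le\Psi(x).$$
If $\lim m_n>0$, weak compactness gives $\xi\in\bigcap D_n$ with $\langle p,\xi\rangle>0$, and we take $\xi_n=\xi$.

Otherwise, for $k\ge0$ consider the finite intervals of indices
$$I_k=\{n:2^{-k-1}<m_n\le2^{-k}\},\qquad T_k=\sum_{n\in I_k}\lambda_n .$$
Let $J=\{k:T_k\ge2^{k/2}\}$. The series $\sum_kT_k2^{-k}$ diverges, and so does its part indexed by $J$. For $k\in J$, choose $v_k\in C^\perp\cap D_{\max I_k}$ with $\langle p,v_k\rangle>2^{-k-1}$.

Suppose first that $\|v_k\|\le2^{-k/8}$ for all but finitely many $k\in J$. Set $\xi_n=v_k$ for $n\in I_k$ and $k\in J$, and $\xi_n=0$ for all other $n$. Then (9) holds.

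In the opposite case, the vectors $2^{k/4}v_k$ are unbounded. The Banach-Steinhaus theorem gives $q\in C^\perp$ and an infinite set $J'\subset J$ with $\langle q,v_k\rangle\ge2^{-k/4}$ for $k\in J'$. Set $\xi_n=2^{-k/4}v_k$ for $n\in I_k$ and $k\in J'$, and $\xi_n=0$ for all other $n$. This sequence has finite length, and
$$\beta_n\Psi(\xi_n)\le\langle p,\xi_n\rangle\le\langle p+q,\xi_n\rangle,\qquad\sum_n\lambda_n\langle p+q,\xi_n\rangle\ge\sum_{k\in J'}T_k2^{-k/2}=+\infty .$$
So (9) holds with the normal vector $p+q$.

*Case $(R_3)$.* A point of $D_n$ at which $m_n$ is attained lies at distance at least $m_n/\|p\|$ from $C$. Hence $\beta_n\theta(cm_n/\|p\|)\le m_n$. The points $\xi_n=cm_np/\|p\|^2$ move monotonically along a segment in the unit ball, and
$$\beta_n\Psi(\xi_n)\le\beta_n\theta(\|\xi_n\|)\le m_n=\langle p/c,\xi_n\rangle .$$
So (9) holds with the normal vector $p/c$. ■

**3.3. Divergence with one free variable.** The next two theorems hold for any $\Psi$ and any $\{\beta_n\}$, in either of two situations:

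- $(W)$ $(u,p,\{\xi_n\})$ is a witness.
- $(W')$ The algorithm is (3) or (4), $\sum\lambda_n^2=+\infty$, $u\in C$ and $0\ne p\in N_C(u)$.

In the proofs we translate so that $u=0$.

**Theorem 3.3.** *Under $(W)$ or $(W')$, there is an admissible operator on $\mathcal H\times\mathbb R$ for which $\|z_n\|\to+\infty$ from every initial point.*

*Proof.* Let $A$ be the saddle operator of
$$F(x,s)=-3\langle p,x\rangle+\frac s{1+s}\langle p,x\rangle_+\qquad\text{on }\mathcal H\times[0,\infty).$$
Its domain is $\mathcal H\times[0,\infty)$, so the required sums are maximal by Section 1.1. Since $(-3p,0)\in A(0,0)$, the origin is a solution. Thus $A$ is admissible.

Write $x_n=(\bar x_n,s_n)$ and $r_n=\langle p,y_n\rangle$. The $\mathcal H$-component of $a_n$ is $-c_np$ with $2\le c_n\le3$. By (6),
$$s_n\ge s_{n-1}+\frac{\lambda_n(r_n)_+}{(1+s_n)^2}.$$
It suffices to prove that the nondecreasing sequence $\{s_n\}$ is unbounded. Suppose it is bounded. Then $\sum\lambda_n(r_n)_+<+\infty$.

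The $\mathcal H$-components obey the recursion of Section 1.3 with $-c_np$ in place of $a_n$, so Lemma 1.2 applies to them. Under $(W)$, take $\zeta=\xi_n$ to get
$$\begin{aligned}\|\bar x_n-\xi_n\|^2&\le\|\bar x_{n-1}-\xi_n\|^2+2\lambda_nc_n(r_n-w_n)+2\lambda_nw_n\\&\le\|\bar x_{n-1}-\xi_n\|^2+6\lambda_n(r_n)_+-2\lambda_nw_n .\end{aligned}$$
Put $d_n=\|\bar x_n-\xi_n\|^2$ and $\epsilon_n=\|\xi_n-\xi_{n-1}\|$. Then
$$\|\bar x_{n-1}-\xi_n\|^2\le d_{n-1}+\epsilon_n(1+d_{n-1})+\epsilon_n^2 .$$
Lemma 1.1 gives $\sum\lambda_nw_n<+\infty$, contrary to (9).

Under $(W')$, take $\zeta=0$ and keep the term $\rho_n$:
$$\|\bar x_n\|^2+4\lambda_n^2\|p\|^2\le\|\bar x_{n-1}\|^2+6\lambda_n(r_n)_+ .$$
This gives $\sum\lambda_n^2<+\infty$, again a contradiction. ■

**3.4. Generic divergence for affine operators.** The preceding operator is multivalued, and the problem has many solutions. Neither feature is essential. Let $\mathcal K=\ell^2$, and let $\mathfrak S$ be the Banach space of compact skew-adjoint operators on $\mathcal H\times\ell^2$. For $M\in\mathfrak S$, put
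$$A_Mx=M(x-u)-2p .$$
This operator is continuous and monotone, and $u$ solves (1). So $A_M$ is admissible.

**Theorem 3.4.** *Let $\mathcal H$ be separable. Assume $(W)$, or assume $(W')$ with $\{\lambda_n\}$ nonincreasing. Then, for all $M$ in a dense $G_\delta$ subset of $\mathfrak S$, problem (1) for $A_M$ has exactly one solution, and $\{z_n\}$ is unbounded from every initial point.*

*Proof.* By nonexpansiveness we may take $x_0=0$. For a maximal monotone operator $T$, let $J_M=(I+\lambda(A_M+T))^{-1}$. Monotonicity gives
$$\|J_Mx-J_{M'}x\|\le\lambda\|M-M'\|\,\|J_Mx\| .$$
Hence each $z_n$ depends continuously on $M$, and the sets
$$U_R=\{M\in\mathfrak S:\|z_n\|>R\text{ for some }n\}$$
are open. Steps 1 to 3 show that they are dense.

*Step 1: a dense family.* We claim that the finite rank operators $M_0\in\mathfrak S$ whose range $E$ satisfies $E\cap\mathcal H=\{0\}$ are dense.

Finite rank operators are dense in $\mathfrak S$. Let $M_1$ be one, with range $E_1$. Choose a linear map $V$ that vanishes on $E_1^\perp$ and sends $E_1$ isometrically into $\mathcal K\cap(P_{\mathcal K}E_1)^\perp$. For $\eta>0$, the operator $(I+\eta V)M_1(I+\eta V)^*$ has the required property, and it tends to $M_1$ as $\eta\to0$. This proves the claim.

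Fix such an $M_0$. Since $P_{\mathcal K}$ is injective on $E$, its adjoint $P_E:\mathcal K\to E$ is onto. Let $Q:E\to\mathcal K$ be a linear right inverse, and set
$$\Lambda\xi=\xi-QP_E\xi\qquad(\xi\in\mathcal H).$$
The vector $\Lambda\xi$ has $\mathcal H$-component $\xi$ and belongs to $E^\perp=\ker M_0$.

Choose a unit vector $f\in\mathcal K$ orthogonal to $E$ and to $Q(E)$. For $\varepsilon>0$, define
$$M=M_0+\varepsilon\big(\langle f,\cdot\rangle p-\langle p,\cdot\rangle f\big).$$
Then
$$Mf=\varepsilon p,\qquad M\Lambda\xi=-\varepsilon\langle p,\xi\rangle f. \tag{10}$$
We will show that $\langle f,z_n\rangle>1/(2\varepsilon)$ for some $n$. Since $\varepsilon$ is arbitrarily small, this gives the density of every $U_R$.

*Step 2: a weighted estimate.* The point $x^*=2f/\varepsilon$ satisfies $A_Mx^*=0$ and $\Psi(x^*)=0$. By (7) with $\zeta=x^*$, the sequence $\{x_n\}$ is bounded and $\sum\rho_n<+\infty$.

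Put $s_n=\langle f,x_n\rangle$ and $r_n=\langle p,y_n\rangle$. By (6) and (10), we have $s_n=\langle f,y_n\rangle$ and $s_n-s_{n-1}=\varepsilon\lambda_nr_n$. Under $(W')$, set $w_n=\lambda_n$. We claim that in both situations
$$\sup_N\sum_{n=1}^N\lambda_nw_n(1-\varepsilon s_n)<+\infty. \tag{11}$$

Under $(W)$, let $\zeta_n=\Lambda\xi_n$. Since $M$ is skew, (10) gives
$$\langle a_n,y_n-\zeta_n\rangle=\langle A_M\zeta_n,y_n-\zeta_n\rangle=-\varepsilon w_ns_n-2r_n+2w_n .$$
Inequality (7) and $\beta_n\Psi(\zeta_n)\le w_n$ then yield
$$\|x_n-\zeta_n\|^2-\|x_{n-1}-\zeta_n\|^2\le-2\lambda_nw_n(1-\varepsilon s_n)+\frac4\varepsilon(s_n-s_{n-1}).$$
The partial sums of the left side are bounded, because $\{x_n\}$ is bounded and $\{\zeta_n\}$ has finite length. This proves (11).

Under $(W')$, (10) gives $\langle a_n,\Lambda p\rangle=-\|p\|^2(2-\varepsilon s_n)$. Since $\sum\lambda_n^2\|a_n\|^2\le\sum\rho_n$, we obtain $\sum\lambda_n^2(2-\varepsilon s_n)^2<+\infty$. Now (11) follows from $1-\varepsilon s_n\le\frac14(2-\varepsilon s_n)^2$.

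*Step 3: removing the weights.* Suppose that $\langle f,z_n\rangle\le1/(2\varepsilon)$ for all $n$. Then the partial sums of $\lambda_n(\frac12-\varepsilon s_n)$ are nonnegative. As $\{w_n\}$ is nonnegative and nonincreasing, Abel summation gives
$$\sum_{n=1}^N\lambda_nw_n(1-\varepsilon s_n)\ge\frac12\sum_{n=1}^N\lambda_nw_n\longrightarrow+\infty .$$
This contradicts (11).

*Step 4: uniqueness.* If $x$ solves (1) for $A_M$, then $Mx\in\mathcal H$, which means that $x\perp M(\mathcal K)$. So the solution is unique whenever $M(\mathcal K)$ is dense.

For $h\in\mathcal H\times\mathcal K$ and $j\ge1$, the set $\{M:\operatorname{dist}(h,M(\mathcal K))<1/j\}$ is open. It is also dense. Indeed, given $M_0$ of finite rank, choose a unit vector $f\in\mathcal K$ orthogonal to $h$ and to the range of $M_0$. Then $M_0+\varepsilon(\langle f,\cdot\rangle h-\langle h,\cdot\rangle f)$ sends $f/\varepsilon$ to $h$.

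Let $h$ range over a countable dense set, and let $j$ and $R$ range over the positive integers. Baire's theorem completes the proof. ■

**Theorem 3.5** (Type **B**). *Let $\Psi$ be regular and $\{\beta_n\}$ nondecreasing. For each of the algorithms (2), (3) and (4), the following are equivalent:*

i) *Hypothesis $(\mathbf L)$ holds.*

ii) *The algorithm is universally convergent.*

iii) *The averages are bounded for every admissible operator on $\mathcal H\times\mathbb R$.*

*Moreover, if $(L_1)$ fails and $\mathcal H$ is separable, the conclusion of Theorem 3.4 holds for some $u\in C$ and $p\in N_C(u)$.*

*Proof.* Theorem 2.2 gives i) ⇒ ii), and ii) ⇒ iii) is clear. If $(L_1)$ fails, Proposition 3.2 gives $(W)$. If $(L_2)$ fails, we have $(W')$. In both cases Theorem 3.3 contradicts iii). The last assertion follows from Proposition 3.2 and Theorem 3.4. ■

**3.5. The role of regularity.** In finite dimension, Theorem 3.5 holds for every $\Psi$. For algorithm (2), this property characterizes finite dimensional spaces.

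**Proposition 3.6.** *If $\dim\mathcal H=\infty$, there are $\Psi$, $\{\lambda_n\}\notin\ell^1$ and an increasing sequence $\{\beta_n\}$ for which (2) is universally convergent and $(L_1)$ fails.*

*Proof.* Adding free variables preserves both properties, so we may take $\mathcal H=\ell^2\times\mathbb R$. Divide $\mathbb N$ into consecutive blocks, the $k$-th having $l_k=\lceil\sqrt k\rceil$ elements, and let $\alpha_n=k^{-3/2}$ on that block. Then $\sum\alpha_n=+\infty$. Put
$$\eta_n=2^{-n^2},\qquad\lambda_n=\alpha_n/\eta_n,\qquad\beta_n=2^nn!\,.$$
With $\Delta=\{\chi\in\ell^2:\chi^j\ge0,\ \sum_j\chi^j\le1\}$, define
$$\Psi(\chi,t)=\delta_\Delta(\chi)+\sup_{n\ge1}\frac n{\beta_n}\Big(t-\sum_{j\ge n}\eta_j\chi^j\Big)_+ .$$
This function is convex and lower-semicontinuous, and $C=\Delta\times(-\infty,0]$.

Let $\chi$ be half the $n$-th basis vector and let $t=\eta_n/2$. The first $n$ terms of the supremum vanish, so $\beta_n\Psi(\chi,t)\le\eta_n/4$. Thus $e_n(0,(0,1))\ge\eta_n/4$, and $(L_1)$ fails.

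Now let $A$ be admissible, and let $(\chi_n,t_n)\in\Delta\times\mathbb R$ be the $\mathcal H$-component of $x_n$. A normal vector $p=(p',s)$ at $u$ satisfies $s\ge0$ and $\langle p,x_n-u\rangle\le st_n$. For $n\ge s$, the $n$-th term of the supremum gives
$$\lambda_ng_n(u,p)\le s\lambda_n\sum_{j\ge n}\eta_j\chi_n^j\le s\big(\alpha_n\chi_n^n+4^{-n}\big). \tag{12}$$

Put $Q_N=\sum_{n\le N}\|x_n-x_{n-1}\|^2$. If $b$ is the first index of the block containing $n$, then
$$\chi_n^n\le\chi_b^n+\sum_{b<j\le n}\|x_j-x_{j-1}\| .$$
Sum over each block, use $\chi_b\in\Delta$, and apply the Cauchy-Schwarz inequality:
$$\sum_{n\le N}\alpha_n\chi_n^n\le\sum_kk^{-3/2}+\Big(\sum_kk^{-3}l_k^3\Big)^{1/2}Q_N^{1/2}. \tag{13}$$
Both series on the right converge. Summing (8) at a solution and using (12) and (13), we find $Q_N\le c(1+Q_N^{1/2})$ for a constant $c$. So $\{Q_N\}$ is bounded. By (12) and (13) again, $\sum\lambda_ng_n(u,p)<+\infty$ for all $(u,p)$, and Lemma 2.1 applies. ■

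## 4. EXAMPLES

**4.1. Prox-projection.** For $\Psi=\delta_C$ we have $e_n=0$, and $\beta_n$ plays no role. Hence
$$x_n=P_C(I+\lambda_nA)^{-1}x_{n-1}$$
is universally convergent if, and only if, $\sum\lambda_n^2<+\infty$.

In particular, take $\mathcal H=\mathbb R$ and $C=\{0\}$ in Theorem 3.3. For every positive sequence $\{\lambda_n\}\notin\ell^2$, we obtain two maximal monotone operators on $\mathbb R^2$ whose sum is maximal and has a zero, while the averages of (5) tend to infinity in norm.

**4.2. Comparison with the global condition.**

**Lemma 4.1.** *Let $C$ be a subspace and $\{\beta_n\}$ nondecreasing. If $\Psi$ has infimum zero on the unit sphere of $C^\perp$, then $(L_1)$ fails.*

*Proof.* Choose unit vectors $v_n\in C^\perp$ with $\beta_n\Psi(v_n)\le1/\tau_n$. By the Banach-Steinhaus theorem, there is $q\in C^\perp$ with $\sup_n\tau_n\langle q,v_n\rangle=+\infty$. It remains to note that
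$$\sum_{k\le n}\lambda_ke_k(0,q)\ge\tau_n\langle q,v_n\rangle-1 .\qquad ■$$

**Corollary 4.2.** *Let $\beta_n\uparrow+\infty$. Suppose that $C$ is affine, or that $\dim\mathcal H<\infty$ and $C$ is bounded. Then (2) is universally convergent if, and only if, each series in (AC) converges after finitely many terms are omitted.*

*Proof.* By Theorem 3.5, we must compare this property with $(L_1)$. It implies $(L_1)$, since every $e_n(u,p)$ is finite.

Conversely, assume $(L_1)$. If $C$ is affine, translate it to a subspace and restrict $\Psi$ to $C^\perp$. There are $r\ge1$ and $c>0$ such that $\Psi(x)\ge c\|x-u\|$ for $\|x-u\|\ge r$. This follows from convexity, together with Lemma 4.1 in the affine case and compactness in the other. Once $c\beta_n\ge\|p\|$, the supremum in (AC) may be restricted to the ball of radius $r$ about $u$. By concavity it is then at most $re_n(u,p)$. ■

For unbounded $C$, localization matters even in the plane. Let $\Psi$ be the lower-semicontinuous hull of $(x,y)\mapsto y^2/x$ on $\{x>0\}$. Then $\Psi^*(0,t)=+\infty$ for all $t>0$, so (AC) never holds. On bounded sets, however, $\Psi$ dominates a multiple of $\operatorname{dist}(\cdot,C)^2$. So $(L_1)$ holds whenever $\sum\lambda_n/\beta_n<+\infty$.

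In finite dimension, $(L_1)$ can in fact be met for every $\Psi$ and every $\{\lambda_n\}$. By compactness, choose $\beta_n$ so large that
$$\|x\|\le n\ \text{ and }\ \beta_n\Psi(x)\le n\quad\Longrightarrow\quad\operatorname{dist}(x,C)\le2^{-n}/\lambda_n .$$
Since $\langle p,x-u\rangle\le\|p\|\operatorname{dist}(x,C)$, we get $\lambda_ne_n(u,p)\le2^{-n}\|p\|$ for all large $n$.

**4.3. Linear constraints.** Here no enlargement of the space is needed.

**Corollary 4.3.** *Let $\mathcal H$ be separable and $\Psi(x)=\frac12\|Bx\|^2$, where $B\ne0$ is a bounded linear operator into a Hilbert space, with infinite dimensional kernel.*

i) *Suppose that $B$ has closed range and $\{\beta_n\}$ is nondecreasing. The averages of (2) converge weakly to a solution for every admissible $A$ on $\mathcal H$ if, and only if, $\sum\lambda_n/\beta_n<+\infty$.*

ii) *Suppose that the range of $B$ is not closed. For any $\{\lambda_n\}\notin\ell^1$, any $\{\beta_n\}$ and each of the three algorithms, there is a continuous affine monotone operator on $\mathcal H$ for which (1) has a unique solution and the averages are unbounded.*

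*Proof.* Write $\mathcal H=C^\perp\times C$, and regard $C=\ker B\simeq\ell^2$ as the space of free variables.

In case i), $\Psi$ is bounded above and below on $C^\perp$ by positive multiples of $\|x\|^2$. So $(L_1)$ is equivalent to $\sum\lambda_n/\beta_n<+\infty$, and Theorem 3.5 applies.

In case ii), Lemma 4.1 shows that $(L_1)$ fails for $\bar\beta_n=\max_{k\le n}\beta_k$. Proposition 3.2 gives a witness for $\{\bar\beta_n\}$, which is also a witness for $\{\beta_n\}$. Now apply Theorem 3.4. ■

## 5. MAXIMALITY OF THE SUM

**5.1. A circle of cluster points.** Without maximality of $A+N_C$, inequality (8) still makes $\|x_n-u\|$ converge for each solution $u$ when $(\mathbf L)$ holds. Divergence must therefore come from motion along spheres.

We use a decelerating rotation, an idea that goes back to [6, Baillon]. In a plane, such a motion is monotone over half a turn. A multiplier that blows up near $C$ will restore monotonicity between more distant times. For a linear, infinite dimensional counterexample to the related Trotter formula for projections, see [12, Matolcsi and Shvidkoy].

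**Theorem 5.1** (Type **C**). *Let $C=\mathbb R^2\times\{0\}\subset\mathbb R^3$. Consider any of the three algorithms with $\Psi=\frac12\operatorname{dist}(\cdot,C)^2$, or algorithm (3) with $\Psi=\delta_C$. Let the parameters satisfy $(\mathbf L)$. Then there are a maximal monotone operator $A$ on $\mathbb R^3$ with $0\in A0+N_C(0)$, and an initial point, such that every point of a circle of positive radius is a cluster point of $\{z_n\}$.*

*In particular, for every $\{\lambda_n\}\in\ell^2\setminus\ell^1$, Passty's theorem fails in $\mathbb R^3$ if the sum is not assumed to be maximal.*

*Proof.* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and take $x_0=(1,0)$. Suppose that the last coordinate of $a_n$ is $-F_n$. In every case considered, the last coordinate $r_n$ of $y_n$ obeys a linear recursion
$$r_n=\alpha_nr_{n-1}+\mu_nF_n,\qquad r_0=0,$$
where $\alpha_n\ge0$ and $\mu_n>0$ depend only on the algorithm and its parameters.

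*Step 1: the response to a unit force.* Let $\bar r_n>0$ be the solution for $F_n\equiv1$. Let $\bar x_n$ and $\bar h_n$ be the corresponding last coordinates of $x_n$ and $h_n$. Apply (7) on the real line with $\zeta=0$, and estimate as in Section 2:
$$\bar x_n^2+2\lambda_n\bar r_n\le\bar x_{n-1}^2+2\lambda_ne_n(0,2)(1+\bar h_n^2)+4\lambda_n|\bar r_n-\bar h_n|-\rho_n .$$
The last two terms add up to at most $0$ for (2), and to at most $4\lambda_n^2$ otherwise. By Lemma 1.1, $\{\bar x_n^2\}$ converges and $\sum\lambda_n\bar r_n<+\infty$.

Since $0\le\bar x_n\le\bar r_n$ and $\sum\lambda_n=+\infty$, we get $\bar x_n\to0$. We have $\bar r_n=\bar x_n$ for (2) and (4), and $\bar r_n=\bar x_{n-1}+\lambda_n$ for (3). Hence $\bar r_n\to0$.

*Step 2: a concave function with infinite slope.* Choose $n_1<n_2<\cdots$ such that
$$\sum_{n\ge n_j}\lambda_n\bar r_n\le2^{-j},\qquad\sup_{n\ge n_j}\bar r_n\le2^{-j}.$$
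Put $G_n=2+\#\{j:n_j\le n\}$. Then $G_n\bar r_n\to0$, and $\Sigma=\sum\lambda_nG_n^2\bar r_n$ is finite.

With $\delta_j=2^{-j}\min\{1,\bar r_1,\dots,\bar r_{n_j}\}$, define
$$\gamma(r)=r+\sum_{j\ge1}\frac{\delta_jr}{\delta_j+r}\qquad(r\ge0).$$
This function is continuous and concave, with $\gamma(0)=0$. It is $C^1$ on $(0,\infty)$, with $\gamma'\ge1$ and $\gamma'(0+)=+\infty$. Splitting the sum according to whether $n_j\le n$ gives
$$\gamma'(\bar r_n)\le\gamma(\bar r_n)/\bar r_n\le G_n. \tag{14}$$

*Step 3: the trajectory.* Let $\omega_n\in(0,1]$ be nonincreasing, with $\sum(\lambda_n\omega_n)^2\le2$. It will be specified in Step 5. Starting from $\zeta_0=1$, define $(\zeta_n,r_n)\in\mathbb C\times(0,\infty)$ by
$$\big(1+2\lambda_n\gamma(r_n)-i\lambda_n\omega_n\big)\zeta_n=\zeta_{n-1},\qquad r_n=\alpha_nr_{n-1}+\mu_n|\zeta_n|^2\gamma'(r_n). \tag{15}$$
After eliminating $\zeta_n$, the right side of the second equation is a continuous nonincreasing function of $r_n$ that tends to $+\infty$ at $0$. So a solution exists. The moduli $|\zeta_n|$ are decreasing.

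Put $c_0=e^{-1-2\Sigma}$. We claim the following bounds, none of which depends on $\{\omega_n\}$:
$$c_0^2\bar r_n\le r_n\le G_n\bar r_n,\qquad\gamma(r_n)\le G_n^2\bar r_n,\qquad c_0\le|\zeta_n|\le1. \tag{16}$$
Suppose that $n$ is the first index with $r_n>G_n\bar r_n$. Then $\gamma'(r_n)\le G_n$ by (14), and (15) gives
$$r_n\le G_n(\alpha_n\bar r_{n-1}+\mu_n)=G_n\bar r_n,$$
a contradiction. Concavity now gives $\gamma(r_n)\le G_n\gamma(\bar r_n)\le G_n^2\bar r_n$. Consequently,
$$|\zeta_n|^{-1}\le\prod_{k\le n}\big(1+2\lambda_k\gamma(r_k)\big)\big(1+\lambda_k^2\omega_k^2\big)^{1/2}\le c_0^{-1}.$$
Finally, $\gamma'\ge1$ gives $r_n\ge c_0^2\bar r_n$ by induction. This proves (16).

Write $\zeta_n=|\zeta_n|e^{i\vartheta_n}$, where $\vartheta_0=0$ and
$$\vartheta_n-\vartheta_{n-1}=\arctan\frac{\lambda_n\omega_n}{1+2\lambda_n\gamma(r_n)}\in(0,\lambda_n\omega_n]. \tag{17}$$

*Step 4: monotonicity.* Set
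$$y_n=(\zeta_n,r_n),\qquad a_n=\big((2\gamma(r_n)-i\omega_n)\zeta_n,\ -|\zeta_n|^2\gamma'(r_n)\big).$$
By concavity,
$$\langle a_n,y_n\rangle=|\zeta_n|^2\big(2\gamma(r_n)-r_n\gamma'(r_n)\big)\ge0 .$$
Define $D(r,r')=\gamma(r')+\gamma'(r')(r-r')-\gamma(r)$. Then $D(r,r')\ge\max\{0,\ r\gamma'(r')-\gamma(r)\}$. For $n<m$, direct expansion gives
$$\begin{aligned}\langle a_n-a_m,y_n-y_m\rangle={}&\big(\gamma(r_n)+\gamma(r_m)\big)|\zeta_n-\zeta_m|^2+|\zeta_n|^2D(r_m,r_n)+|\zeta_m|^2D(r_n,r_m)\\&+(\omega_n-\omega_m)|\zeta_n||\zeta_m|\sin(\vartheta_m-\vartheta_n).\end{aligned} \tag{18}$$
The first three terms are nonnegative. The fourth is at least $-1$, and it is nonnegative if $\vartheta_m-\vartheta_n\le\pi$. By (16), the third is at least
$$b_{n,m}=c_0^2\,\bar r_n\big(c_0^2\gamma'(G_m\bar r_m)-G_n^2\big).$$
The numbers $b_{n,m}$ do not depend on $\{\omega_n\}$, and $b_{n,m}\to+\infty$ as $m\to\infty$ for each fixed $n$.

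*Step 5: choice of the angular velocities.* Choose $0=N_0<N_1<\cdots$ recursively, with blocks $I_k=\{N_{k-1}+1,\dots,N_k\}$, so that
$$b_{n,m}\ge1\ \text{ for } n\le N_{k-1},\ m>N_k,\qquad T_k:=\sum_{n\in I_k}\lambda_n\ge\max\{1,k\tau_{N_{k-1}}\}.$$
Here $\tau_0=0$. Put $\omega_n=1/(kT_k)$ on $I_k$. This sequence is nonincreasing and bounded by $1$, and $\sum_{I_k}\lambda_n\omega_n=1/k$. In particular, $\sum(\lambda_n\omega_n)^2\le\sum k^{-2}\le2$.

Let $n<m$. If $n$ and $m$ lie in the same block or in adjacent blocks, then $\vartheta_m-\vartheta_n\le2<\pi$. Otherwise $b_{n,m}\ge1$. In both cases (18) is nonnegative. Thus
$$\{(0,0)\}\cup\{(y_n,a_n):n\ge1\}$$
is a monotone set. Let $A$ be any maximal monotone extension. Then $0\in A0+N_C(0)$. The algorithm is well defined, since $\partial\Psi$ is linear and everywhere defined in the case of (2). By (15) and uniqueness of resolvents, it generates points $x_n$ with first coordinate $\zeta_n$ and last coordinate in $[0,r_n]$.

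*Step 6: the averages.* By (16) and (17), $\vartheta_{N_k}-\vartheta_{N_{k-1}}$ lies between $c/k$ and $1/k$, for some constant $c>0$. So every point of the unit circle is a cluster point of $\{e^{i\vartheta_{N_k}}\}$.

Let $R=\lim|\zeta_n|\ge c_0$. The block $I_k$ carries at least the fraction $k/(k+1)$ of the weight in $z_{N_k}$. The angle varies by at most $1/k$ on this block, and $r_n\to0$. Therefore
$$z_{N_k}-\big(Re^{i\vartheta_{N_k}},0\big)\longrightarrow0,$$
which proves the theorem. ■

**5.2. The planar case.** For Passty's algorithm, three is the smallest dimension in which the averages can fail to converge.

**Proposition 5.2.** *Let $A_1,A_2$ be maximal monotone on $\mathbb R^2$, suppose that $A_1+A_2$ has a zero, and let $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Then the averages of (5) converge.*

*Proof.* Let $D_j$ be the closure of the domain of $A_j$. It is convex and has the same relative interior as that domain. If the two relative interiors meet, then $A_1+A_2$ is maximal [18, Theorem 12.41 and Corollary 12.44], and Passty's theorem applies. Otherwise, separation shows that $D_1\cap D_2$ lies in a line.

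Take $u$ and $a$ with $a\in A_1u$ and $-a\in A_2u$, and let $y_n=(I+\lambda_nA_1)^{-1}x_{n-1}$. Monotonicity gives
$$\begin{aligned}\|x_n-u\|^2+\|y_n-x_{n-1}\|^2+\|x_n-y_n\|^2&\le\|x_{n-1}-u\|^2+2\lambda_n\langle a,x_n-y_n\rangle\\&\le\|x_{n-1}-u\|^2+\tfrac12\|x_n-y_n\|^2+2\lambda_n^2\|a\|^2 .\end{aligned}$$
Hence $\|x_n-u\|$ converges, while $x_n-y_n$ and $x_n-x_{n-1}$ tend to zero. The cluster set of $\{x_n\}$ is therefore connected. It lies both in $D_1\cap D_2$ and on a possibly degenerate circle about $u$, so it has at most two points. It is thus a single point, and both $\{x_n\}$ and $\{z_n\}$ converge. ■
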